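# Strong Stationarity in Optimal Control by $H^1$-Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract** Ito and Kunisch derived an optimality system of C-stationarity type for the control of an elliptic variational inequality by constrained $H^1$-obstacles. We show that every local solution of their problem is strongly stationary if the leading coefficient is Lipschitz continuous and the data and the derivative of the cost satisfy $L^s$ conditions with $s>\max(1,n/2)$. No constraint qualification is assumed. The multipliers are unique, and optimal obstacles belong to $H^2_{loc}$. If the shift defining the admissible set is positive, the Moreau–Yosida multipliers converge weakly to the strongly stationary ones. Otherwise the sign of the adjoint state is asserted only on the support of the shift. For bounded measurable coefficients we obtain this sign almost everywhere instead of quasi everywhere, and an example shows that the stronger statement then fails.

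**Keywords** Obstacle control, strong stationarity, uniqueness of multipliers, unique continuation.

## 1 Introduction

We study first order conditions for the problem of steering the solution of an elliptic variational inequality by moving its obstacle. Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain and put
$$V=H_0^1(\Omega),\qquad X=H^1(\Omega),\qquad H=L^2(\Omega).$$
We write $(\cdot,\cdot)$ and $(\cdot,\cdot)_X$ for the inner products of $H$ and $X$, and $|v|_V=|\nabla v|_{L^2}$. A subscript $+$ indicates the cone of nonnegative elements, and $v^\pm=\max(\pm v,0)$.

For $f\in H$ and an obstacle $\psi\in X$ with nonnegative trace, the state $y=S(\psi)\in V$ is the unique solution of
$$y\le\psi,\qquad \langle Ay-f,\phi-y\rangle\ge0\quad\text{for all }\phi\in V\text{ with }\phi\le\psi. \tag{1.1}$$
The operator $A:X\to V^*$ is given by $\langle Av,\phi\rangle=\sigma(v,\phi)$, where
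$$\sigma(v,\phi)=(a\nabla v,\nabla\phi)+(\vec b\cdot\nabla v,\phi)+(dv,\phi),\qquad v,\phi\in X. \tag{1.2}$$
The coefficients are bounded and measurable, $a\ge a_0>0$ is scalar, $d\ge0$, and $\sigma(v,v)\ge\omega|v|_V^2$ on $V$ for some $\omega>0$. A shift $\bar\lambda\in H_+$ determines the admissible set
$$U_{ad}=\{\psi\in X:\ \psi\ge0\text{ on }\partial\Omega,\ \ A\psi-f+\bar\lambda\ge0\text{ in }V^*\}. \tag{1.3}$$
Given $\alpha>0$ and $g\in C^1(V)$, the control problem is
$$(P)\qquad \min\ J(y,\psi)=g(y)+\frac\alpha2|\psi|_X^2\quad\text{subject to }\ y=S(\psi),\ \ \psi\in U_{ad}.$$
Local solutions are understood in the topology of $V\times X$.

Problem $(P)$ is due to Ito and Kunisch. Their main result [IK, Theorem 1.1] applies to solutions that are limits of solutions $(y_c,\psi_c)$ of regularized problems, under a uniform integrability bound on $g'(y_c)$. It provides an adjoint state $p$ and a multiplier $\mu$ that satisfy complementarity relations and a weak form of $p\mu\ge0$. Conditions of this kind are called C-stationarity. They allow $p$ and $\mu$ to be both negative where the state touches the obstacle without exerting a force, and for this reason C-stationarity does not in general exclude descent directions. Strong stationarity requires each of $p$ and $\mu$ to be nonnegative there. Our aim is to prove these two sign conditions.

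We comment on earlier work. For distributed controls without constraints, strong stationarity goes back to [M, MP]. With control constraints it can fail [W1]. It is known for box constraints whose bounds lie in $H^1$ and obey a sign condition, see [W1] and [CW, Theorem 2.8]. Weaker systems are studied and compared in [W2, HW]. These results do not cover $(P)$, where the constraint acts on $A\psi$ in $H^{-1}$ and the trace of $\psi$ is part of the control. Control by obstacles in $H^1_0$ is treated in [ALY, AL], and regularity of optimal obstacles in that setting is the subject of [L]. For $H^2$-obstacles see [BL, G]. To our knowledge, the system of [IK] is the strongest one published for $(P)$.

Our approach starts from a principle that is familiar for finite dimensional complementarity constraints [LPR, SS]: each convex branch of the feasible set has a multiplier, and if multipliers are unique, the sign conditions of all branches hold together. The main work is to prove that uniqueness is automatic for $(P)$. Optimality forces $A\psi\in L^2(\Omega)$, and it prevents the contact set from accumulating at almost every boundary point where $\psi>0$. It follows that on each component of the non-contact set the difference of two multipliers either vanishes on a set of positive measure or has zero Cauchy data on a piece of $\partial\Omega$. Unique continuation then applies. A related idea occurs in [CDJ], where observability is assumed as a constraint qualification for a different bilevel problem.

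To state the result, we associate with a feasible pair $(y,\psi)$ the quantities
$$z=\psi-y,\qquad \lambda=f-Ay,\qquad u=A\psi-f+\bar\lambda=Az+\bar\lambda-\lambda. \tag{1.4}$$
Then $0\le\lambda\le\bar\lambda$ and $\lambda z=0$, see Lemma 2.2. Sobolev functions are identified with their quasi-continuous representatives, and q.e. means up to a set of zero capacity. The contact set is $\mathcal A=\{x\in\Omega:z(x)=0\}$.

Let $V_0=\{v\in V:\bar\lambda v=0\text{ a.e.}\}$. Choose $\{v_j\}_{j\ge1}$ dense in the unit ball of $V_0$ and set
$$v_0=\sum_{j\ge1}2^{-j}|v_j|\in V_0,\qquad D=\{v_0=0\}.$$
Every element of $V_0$ vanishes q.e. on $D$, and $\bar\lambda=0$ a.e. outside $D$. Thus $D$ is the quasi-support of $\bar\lambda$. If $\bar\lambda>0$ a.e., then $V_0=\{0\}$ and $D=\Omega$.

The basic system for $(p,q,\mu)\in V\times V\times X^*$ is
$$\begin{cases}
\text{(i)}& A^*p+\mu+g'(y)=0\ \text{ in }V^*,\\
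\text{(ii)}& \alpha(\psi,v)_X=\langle\mu,v\rangle+\sigma(v,q)\ \text{ for all }v\in X,\\
\text{(iii)}& q\ge0,\quad\langle u,q\rangle=0,\\
\text{(iv)}& \langle\mu,v\rangle=0\ \text{ for all }v\in X\text{ with }0\le v\le z,\\
\text{(v)}& p\lambda=0\ \text{ a.e. in }\Omega.
\end{cases} \tag{1.5}$$
Here $q$ is the multiplier of the constraint $u\ge0$, and the multiplier of the boundary constraint is included in $\mu$. Strong stationarity means that one triple satisfies (1.5) together with
$$\langle\mu,v\rangle\ge0\ \text{ for all }v\in X_+\text{ with }\lambda v=0,\qquad \langle\mu,v\rangle=0\ \text{ for all }v\in V_0, \tag{1.6}$$
and
$$p\ge0\quad\text{q.e. on }\mathcal A\cap D. \tag{1.7}$$
Define $w\in V$ by
$$\sigma(v,w)=\langle g'(y),v\rangle+\alpha(\psi,v)_X\quad\text{for all }v\in V. \tag{1.8}$$
Every solution of (1.5) satisfies $q-p=w$. We shall use the hypothesis
$$a\text{ is Lipschitz on }\bar\Omega,\qquad f,\bar\lambda\in L^s(\Omega),\qquad \max(1,\tfrac n2)<s<\infty. \tag{1.9}$$

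**Theorem 1.1** *Let $(y,\psi)$ be a local solution of $(P)$.*

(a) *System (1.5) has a solution satisfying (1.6) and a solution satisfying (1.7). Every solution of (1.5) satisfies*
$$p=w^-\ge0,\qquad q=w^+\qquad\text{a.e. on }\mathcal A\cap\{\bar\lambda>0\}.$$

(b) *If $a$ is Lipschitz on $\bar\Omega$, then $\Delta\psi\in L^2(\Omega)$, and $y,\psi\in W^{2,t}_{loc}(\Omega)$ for every $t\in[2,\infty)$ such that $f,\bar\lambda\in L^t(\Omega)$.*

(c) *Assume (1.9) and that $g'$ is bounded in $L^s(\Omega)$ on a neighborhood of $y$ in $V$. Then exactly one triple $(p,q,\mu)$ satisfies (1.5)–(1.7). If $\bar\lambda>0$ a.e., it is the only solution of (1.5).*

For $n\le3$ and $g(y)=\frac12|y-y_d|_H^2$ one can take $s=2$, so that only Lipschitz continuity of $a$ is required. Section 4 shows that this hypothesis cannot be omitted. Remarks 3.1 and 3.2 show that the triple in (c) has all the properties in the system of [IK] and excludes first order descent.

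The second result concerns the regularization of [IK]. For it we adopt the remaining standing hypotheses of that paper: $g$ is bounded below and $\sigma(v,v^+)\ge0$ on $X$. Let $\operatorname{sgn}_c(x)=\min(1,(cx+\frac12)^+)$, and let $\max_c$ be its primitive vanishing at $-\infty$. Problem $(P_c)$ is obtained from $(P)$ by replacing (1.1) with
$$Ay+\operatorname{max}_c(\bar\lambda+c(y-\psi))=f.$$
By [IK, Theorems 2.1–2.3], $(P_c)$ has solutions $(y_c,\psi_c)$, they satisfy $z_c=\psi_c-y_c\ge0$, and along subsequences they converge in $V\times X$ to solutions of $(P)$ as $c\to\infty$. Put $\kappa_c=c\operatorname{sgn}_c(\bar\lambda-cz_c)$. By [IK, (1.7)], the adjoint state $p_c\in V$ and $\mu_c=\kappa_cp_c$ satisfy
$$A^*p_c+\mu_c+g'(y_c)=0,\qquad \alpha(\psi_c,\chi-\psi_c)_X\ge(\mu_c,\chi-\psi_c)\quad\text{for all }\chi\in U_{ad}. \tag{1.10}$$

**Theorem 1.2** *Let solutions $(y_c,\psi_c)$ of $(P_c)$ converge to $(y,\psi)$ in $V\times X$ along a sequence $c\to\infty$.*

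(a) *The sequence $(p_c,\mu_c)$ is bounded in $V\times V^*$. Each weak cluster point has the form $(p,\mu|_V)$ for a solution of (1.5). In particular, $p\ge0$ a.e. on $\mathcal A\cap\{\bar\lambda>0\}$.*

(b) *If (1.9) holds and $g'(y_c)$ is bounded in $L^s(\Omega)$, then the conclusions of Theorem 1.1(c) hold at $(y,\psi)$. If also $\bar\lambda>0$ a.e., the whole sequence $(p_c,\mu_c)$ converges weakly in $V\times V^*$ to the strongly stationary multipliers.*

**Remark 1.1** The set $D$ is needed in (1.7). If $\bar\lambda=f=0$, every admissible obstacle has the state $0$. Hence $\psi=0$ is optimal for any $g$, and $\mathcal A=\Omega$. For $g'(0)=1$, conditions (1.5)(i) and (1.6) give $A^*p=-1$, which is incompatible with $p\ge0$ in $\Omega$.

## 2 Existence of multipliers and regularity of optimal obstacles

We write $A^{-1}$ for the inverse of $A|_V$, and $C$ for constants that may change from line to line. Testing with $v^-$ gives the maximum principle: if $Av\ge0$ and $v\ge0$ on $\partial\Omega$, then $v\ge0$. We set
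$$\mathcal H_+=\{v\in X_+:Av=0\}.$$
The first lemma is the usual truncation argument behind inequalities of Kato and Lewy–Stampacchia type.

**Lemma 2.1** *Let $h,v\in X_+$ and $v_k=\min(v,kh)$. Then $v_k\to1_{\{h>0\}}v$ in $H$ as $k\to\infty$, and*
$$\sigma(h,v)\le\liminf_{k\to\infty}\sigma(h,v_k),\qquad \sigma(v,h)\le\liminf_{k\to\infty}\sigma(v_k,h).$$

*Proof.* The first claim follows by dominated convergence. The sets $E_k=\{v<kh\}$ increase to $\{h>0\}$, and $\nabla h=0$ a.e. on $\{h=0\}$. We have $\nabla v_k=\nabla v$ on $E_k$ and $\nabla v_k=k\nabla h$ elsewhere. Hence
$$(a\nabla h,\nabla v_k)\ge\int_{E_k}a\nabla h\cdot\nabla v\to(a\nabla h,\nabla v).$$
The terms in which $v_k$ is not differentiated converge to the corresponding terms with $v$. Finally,
$$\Big|(\vec b\cdot\nabla v_k,h)-\int_{E_k}h\,\vec b\cdot\nabla v\Big|\le\int_{\{h>0\}\setminus E_k}v\,|\vec b|\,|\nabla h|\to0.\qquad\square$$

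Part (a) of the next lemma is in [IK], and (b), (c) are classical. For the Laplacian, (d) follows from [APR].

**Lemma 2.2** *Let $(y,\psi)$ be feasible for $(P)$.*

(a) *$\lambda\in H$ and $0\le\lambda\le\bar\lambda1_{\mathcal A}$.*

(b) *$y\le S(\psi+v)\le y+v$ for all $v\in\mathcal H_+$.*

(c) *If $\psi_1,\psi_2\in X$ have the same nonnegative trace, then $|S(\psi_1)-S(\psi_2)|_V\le C|\psi_1-\psi_2|_V$.*

(d) *$u\ge(\bar\lambda-\lambda)1_{\mathcal A}$ in $V^*$.*

*Proof.* (a) Let $v\in V_+$ and $v_k=\min(v,kz)$. Taking $\phi=y-v$ in (1.1) shows that $\lambda\ge0$. Taking $\phi=y+v_k/k$ then gives $\langle\lambda,v_k\rangle=0$. Since $u\ge0$,
$$\langle\lambda,v\rangle=\langle\lambda,v-v_k\rangle\le\sigma(z,v-v_k)+(\bar\lambda,v-v_k).$$
By Lemma 2.1 the upper limit of the right side is at most $(\bar\lambda1_{\mathcal A},v)$.

(b) Let $\psi_1\le\psi_2+v$ with $v\in\mathcal H_+$, and put $y_i=S(\psi_i)$ and $e=(y_1-y_2-v)^+\in V$. The test functions $y_1-e$ and $y_2+e$ give $\sigma(y_1,e)\le(f,e)\le\sigma(y_2,e)$. Hence $\sigma(e,e)=\sigma(y_1-y_2-v,e)\le0$, and $y_1\le y_2+v$. Both inequalities in (b) are special cases.

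(c) The test functions $y_2+\psi_1-\psi_2$ and $y_1+\psi_2-\psi_1$ give $\sigma(y_1-y_2,y_1-y_2)\le\sigma(y_1-y_2,\psi_1-\psi_2)$.

(d) The nonnegative functional $u$ is a Radon measure in $\Omega$. Let $u=u_0\,dx+u_{sing}$ be its Lebesgue decomposition. With $m=\bar\lambda-\lambda+\vec b\cdot\nabla z+dz\in H$ we have
$$-\operatorname{div}(a\nabla z)=u-m,\qquad m=\bar\lambda-\lambda\ \text{ a.e. on }\mathcal A.$$
It suffices to show that $u_0=m$ a.e. on $\mathcal A$. This is a local statement, and by adding a dummy variable we may assume $n\ge2$.

Almost every $x_0\in\mathcal A$ is a density point of $\mathcal A$, a Lebesgue point of $u_0$, $m$ and $m^2$, and satisfies $u_{sing}(B_r(x_0))=o(r^n)$. Fix such a point. On $B_4$ define
$$z_r(x)=r^{-2}z(x_0+rx),\qquad a_r(x)=a(x_0+rx),\qquad m_r(x)=m(x_0+rx).$$
As $r\to0$, the distributions $-\operatorname{div}(a_r\nabla z_r)$ converge to the constant $u_0(x_0)-m(x_0)$. We show that $\nabla z_r\to0$ in $L^1(B_1)$, so that this constant is zero.

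Let $e_r\in H_0^1(B_4)$ solve $-\operatorname{div}(a_r\nabla e_r)=|m_r|$. These functions are nonnegative and bounded in $H^1$, and $U_r=1+z_r+e_r$ is a positive supersolution of the homogeneous equation. For small $r$ the function $z_r$ vanishes on at least half of $B_1$, so $\operatorname{ess\,inf}_{B_1}U_r\le C$. By the weak Harnack inequality [GT, Theorem 8.18], $U_r$ is bounded in $L^{1+2\beta}(B_2)$ for $\beta=1/(2n)$. Testing with $\eta^2U_r^{-\beta}$, where $\eta$ is a cutoff function, gives
$$\int_{B_1}U_r^{-1-\beta}|\nabla U_r|^2\le C\int_{B_2}U_r^{1-\beta}\le C.$$
The measure of $E_r=B_1\cap\{z_r>0\}$ tends to zero. Therefore
$$\int_{B_1}|\nabla z_r|\le\int_{E_r}\big(|\nabla U_r|+|\nabla e_r|\big)\le C\Big(\int_{E_r}U_r^{1+\beta}\Big)^{1/2}+C|E_r|^{1/2}\to0.\qquad\square$$

**Lemma 2.3** *Let $\mathcal O\subset\mathbb R^n$ be open and connected, with $a\ge a_0$ Lipschitz and $\vec b,d$ bounded on $\mathcal O$. If $h\in H^1_{loc}(\mathcal O)$ solves $-\operatorname{div}(a\nabla h+\vec bh)+dh=0$ and vanishes on a set of positive measure, then $h=0$.*

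*Proof.* After adding dummy variables we may assume $n\ge3$. As in [FG], the Hölder, Sobolev and Caccioppoli inequalities give
$$|h|_{L^2(B_r)}\le C\big(r^{-n}|B_r\cap\{h\ne0\}|\big)^{1/n}|h|_{L^2(B_{2r})}$$
for small balls. Hence $h$ vanishes to infinite order at a density point of its zero set. The theorem of Koch and Tataru [KT] gives strong unique continuation for $H^1$ solutions of
$$\operatorname{div}(a\nabla h)=W_0h+W_1\cdot\nabla h+\operatorname{div}(W_2h),$$
in particular when $a$ is Lipschitz and $W_0,W_1,W_2$ are bounded. Thus $h=0$. $\square$

We next construct a multiplier for each convex branch of the complementarity condition.

**Theorem 2.1** *Let $(y,\psi)$ be a local solution of $(P)$. Let $\mathcal B\subset X_+\times V^*$ be a convex set containing $(z,\lambda)$ such that every $(\tilde z,\tilde\lambda)\in\mathcal B$ satisfies*
$$\langle\tilde\lambda,v\rangle\le0\quad\text{for all }v\in V\text{ with }v\le\tilde z. \tag{2.1}$$
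*Then there is a triple satisfying (1.5)(i)–(iii) and*
$$\langle\mu,\tilde z-z\rangle+\langle\tilde\lambda-\lambda,p\rangle\ge0\quad\text{for all }(\tilde z,\tilde\lambda)\in\mathcal B. \tag{2.2}$$

*Proof.* For $(\tilde z,\tilde\lambda,\tilde u)\in\mathcal B\times V_+^*$ define
$$\Lambda=\alpha(\psi,\tilde z-z)_X-\langle\tilde\lambda-\lambda,w\rangle,\qquad R=\tilde u-(A\tilde z+\bar\lambda-\tilde\lambda).$$
Both expressions are affine and vanish at $(z,\lambda,u)$. Put
$$\tilde y=A^{-1}(f-\tilde\lambda),\qquad\tilde\psi=\tilde y+\tilde z,\qquad\chi=\tilde\psi+A^{-1}R.$$
By (2.1) we have $\tilde y=S(\tilde\psi)$, and by (1.8) we have $J'(y,\psi)(\tilde y-y,\tilde\psi-\psi)=\Lambda$. The obstacle $\chi$ is admissible, because it has the trace of $\tilde z$ and $A\chi-f+\bar\lambda=\tilde u$. Lemma 2.2(c) gives
$$|S(\chi)-\tilde y|_V+|\chi-\tilde\psi|_X\le C|R|_{V^*}.$$

Apply this construction to $(1-t)(z,\lambda,u)+t(\tilde z,\tilde\lambda,\tilde u)$, and call the resulting admissible obstacle $\chi_t$. For small $t>0$, local optimality gives
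$$0\le J(S(\chi_t),\chi_t)-J(y,\psi)\le t\Lambda+Ct|R|_{V^*}+o(t),$$
where $C$ does not depend on $(\tilde z,\tilde\lambda,\tilde u)$. Thus the convex set of all pairs $(R,\Lambda)$ does not meet the open convex cone $\{(\xi,t)\in V^*\times\mathbb R:t<-C|\xi|_{V^*}\}$. This cone contains $(0,-1)$, so separation yields $q\in V$ with
$$\Lambda+\langle R,q\rangle\ge0\quad\text{on }\mathcal B\times V_+^*.$$
The choice $(\tilde z,\tilde\lambda)=(z,\lambda)$ gives (1.5)(iii). Put $p=q-w$ and define $\mu$ by (1.5)(ii). Then (1.5)(i) follows from (1.8), and the choice $\tilde u=u$ gives (2.2). $\square$

**Theorem 2.2** *Let $a$ be Lipschitz on $\bar\Omega$, and let (1.5) be solvable at a feasible pair $(y,\psi)$. Then $u\in H$ and the conclusions of Theorem 1.1(b) hold.*

*Proof.* The product rule gives, for $v\in V$,
$$\langle u,v\rangle=(\psi,av)_X+(F,v),\qquad F=\bar\lambda-f+(\vec b-\nabla a)\cdot\nabla\psi+(d-a)\psi\in H. \tag{2.3}$$
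Suppose first that $0\le v\le jz$ for some $j$. Put $\zeta=av$ and $\zeta_k=\min(\zeta,kq)$. By (1.5)(iii), $\langle u,\zeta_k/a\rangle=0$, and by (1.5)(iv), $\langle\mu,\zeta-\zeta_k\rangle=0$. Hence (2.3) and (1.5)(ii) give
$$\langle u,v\rangle=\langle u,(\zeta-\zeta_k)/a\rangle=\frac1\alpha\sigma(\zeta-\zeta_k,q)+(F,(\zeta-\zeta_k)/a).$$
Lemma 2.1 implies $\langle u,v\rangle\le(F^+,v)$.

Now let $v\in V_+$ be arbitrary and put $v_j=\min(v,jz)$. Then $\sigma(z,v_j)\le\langle u,v_j\rangle\le(F^+,v)$. A second application of Lemma 2.1, together with (1.4), gives
$$-\bar\lambda\le Az\le F^+.$$
Thus $u\in H$. From (2.3) we obtain $\Delta\psi\in H$ and
$$|\Delta\psi|\le C(|f|+\bar\lambda+|\psi|+|\nabla\psi|)\quad\text{a.e.}$$
Since $Ay=f-\lambda$, the same estimate holds with $y$ in place of $\psi$. Finitely many applications of the interior Calderón–Zygmund estimates and the Sobolev embedding give $y,\psi\in W^{2,t}_{loc}(\Omega)$. $\square$

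The last result of this section controls the contact set near $\partial\Omega$. Let $s'=s/(s-1)$. Under (1.9), $X$ embeds into $L^{s'}(\Omega)$.

**Theorem 2.3** *Assume (1.9). Let $(y,\psi)$ be a local solution of $(P)$ such that, for some $L$,*
$$(\psi,v)_X+L|v|_{L^{s'}}\ge0\quad\text{for all }v\in\mathcal H_+. \tag{2.4}$$
*Then almost every $x_0\in\partial\Omega$ at which the trace of $z$ is positive has a neighborhood $U$ with $\operatorname{ess\,inf}_{U\cap\Omega}z>0$.*

*Proof.* For $n=1$ this follows from $X\subset C(\bar\Omega)$. Let $n\ge2$.

*Step 1: $\psi$ is bounded.* Extend $a$ to a Lipschitz function on $\mathbb R^n$ with the same bounds, and extend $\vec b,d,f$ by zero. Solving a Dirichlet problem in a large ball [GT, Theorem 9.15] gives $\chi\in W^{2,s}(\Omega)$ with $A\chi=f$. In particular $\chi\in W^{1,r}(\Omega)$ for some $r>n$.

For $k\ge|\chi|_{L^\infty}$ the maximum principle gives $y\le\chi+k$. Hence $e=(\psi-\chi-k)^+\le z$. For $v\in V_+$ and $v_j=\min(v,je)$ we have
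$$\sigma(e,v_j)=\sigma(\psi-\chi-k,v_j)=\langle u,v_j\rangle-(\bar\lambda+kd,v_j)\le\langle u,v\rangle.$$
By Lemma 2.1, $Ae\le u$. For $0\le t\le1$ the obstacle $\psi-te$ is therefore admissible. It lies between $y$ and $\psi$, so its state is $y$. Optimality gives $(\psi,e)_X\le0$, and hence
$$|e|_X^2\le(\psi-\chi,e)_X\le-(\chi,e)_X\le C|E_k|^{\frac12-\frac1r}|e|_X,\qquad E_k=\{\psi-\chi>k\}.$$
Since $r>n$, there is a finite $\gamma$ with $X\subset L^\gamma(\Omega)$ and $\beta=\gamma(\frac12-\frac1r)>1$. We obtain $|E_l|\le C(l-k)^{-\gamma}|E_k|^\beta$ for $l>k$. By Stampacchia's lemma [KS, Chapter II, Lemma B.1], $\psi$ is bounded above. It is bounded below because $\psi\ge y$, and $y$ is bounded since $Ay\in L^s(\Omega)$ [GT, Theorem 8.15].

*Step 2: lower semicontinuity of the trace.* The separation argument of Theorem 2.1, applied to (2.4), gives $G\in L^s(\Omega)$ with $(\psi,v)_X+(G,v)\ge0$ on $\mathcal H_+$. Choose $\theta\in V$ so that the functional
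$$v\mapsto(\psi,v)_X+(G,v)-\sigma(v,\theta)$$
vanishes on $V$. This functional depends only on the trace of $v$. It is nonnegative on $\mathcal H_+$, and therefore on $X_+$. With $\rho=\psi-a\theta$ and $\vec b_1=(\vec b-\nabla a)/a$, this says that
$$(\nabla\rho+\vec b_1\rho,\nabla v)+\big(\tfrac da\rho,v\big)\ge(\vec b_1\psi,\nabla v)+\big((\tfrac da-1)\psi-G,v\big)\quad\text{for all }v\in X_+. \tag{2.5}$$

The functions $\rho$ and $z$ have the same trace. By [EG, Section 5.3], for almost every $x_0\in\partial\Omega$ the mean of $|\rho-z(x_0)|$ over $B_r(x_0)\cap\Omega$ tends to zero. Fix such a point, flatten the boundary by a bi-Lipschitz map, and reflect $\rho$ evenly. The test functions in (2.5) need not vanish on the boundary. Hence the reflected function is a supersolution, in a full ball, of a uniformly elliptic equation in divergence form with bounded coefficients. By Step 1 the right side is the sum of an $L^s$ function and the divergence of a bounded field.

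By [GT, Theorem 8.17], $m(r)=\operatorname{ess\,inf}_{B_r}\rho$ is finite for small $r$. It increases as $r\downarrow0$ and does not exceed $z(x_0)$. The weak Harnack inequality [GT, Theorem 8.18], applied to $\rho-m(4r)$, gives
$$\frac1{|B_{2r}|}\int_{B_{2r}}\rho\ -m(4r)\le C\big(m(r)-m(4r)+r^{1-\frac n{2s}}\big)\to0.$$
Thus $m(r)\to z(x_0)$. If $z(x_0)>0$, the trace of $z$ is therefore bounded below by a positive constant near $x_0$.

*Step 3: a barrier.* For such a point choose $\varphi\in C_c^\infty(\mathbb R^n)$ with $\varphi(x_0)>0$ and $\varphi\le z$ a.e. on $\partial\Omega$. Let $\underline z\in\varphi+V$ solve $A\underline z=-\bar\lambda$. Since $Az\ge-\bar\lambda$, we have $z\ge\underline z$. As $\bar\lambda\in L^s(\Omega)$ and $\Omega$ satisfies an exterior cone condition, $\underline z$ is continuous on $\bar\Omega$ with boundary values $\varphi$ [GT, Section 8.10]. The claim follows. $\square$

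## 3 Proof of Theorems 1.1 and 1.2

*Proof of Theorem 1.1.* (a) Let $T=\{v\in V:v\ge0\text{ q.e. on }\mathcal A\}$. This is a closed convex cone. Let $T^+\subset V^*$ consist of the functionals that are nonnegative on $T$. The sets
$$\mathcal B_1=\{\tilde z\in X:0\le\tilde z\le2z\}\times T^+,$$
$$\mathcal B_2=\{\tilde z\in X_+:\lambda\tilde z=0\}\times\{\tilde\lambda\in H:0\le\tilde\lambda\le2\lambda\}$$
are convex, contain $(z,\lambda)$ and satisfy (2.1). Let $(p_i,q_i,\mu_i)$, $i=1,2$, be the triples from Theorem 2.1. In both cases the choice $\tilde z=z\pm v$, $\tilde\lambda=\lambda$ in (2.2) gives (1.5)(iv).

For $i=1$, varying $\tilde\lambda$ gives $(\lambda,p_1)=0$ and, by the bipolar theorem, $p_1\in T$. Hence this triple satisfies (1.5) and (1.7). For $i=2$, varying $\tilde\lambda$ gives $\lambda p_2=0$, and varying $\tilde z$ gives the first condition in (1.6).

To obtain the second condition in (1.6), let $h\in V_0$ solve $\sigma(v,h)=\langle\mu_2,v\rangle$ for all $v\in V_0$. Testing with $h^-$ shows that $h\ge0$. Put
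$$(p_3,q_3,\mu_3)=(p_2+h,\ q_2+h,\ \mu_2-\sigma(\cdot,h)).$$
This triple satisfies (1.5)(i), (ii), (v), and $\mu_3$ vanishes on $V_0$. If $v\in X_+$ and $\lambda v=0$, then $v_k=\min(v,kh)\in V_0$, and Lemma 2.1 gives
$$\sigma(v,h)\le\liminf_{k\to\infty}\langle\mu_2,v_k\rangle\le\langle\mu_2,v\rangle.$$
Thus $\mu_3$ satisfies (1.6). In particular,
$$0\le\langle\mu_3,z\rangle=-\sigma(z,h)=-\langle u,h\rangle\le0.$$
This proves (1.5)(iii). Applying (1.6) to $v$ and $z-v$ proves (1.5)(iv).

Now let $(p,q,\mu)$ be any solution of (1.5). On $\{\lambda>0\}$ we have $p=0$ and $q=w$. On $\mathcal A\cap\{\lambda<\bar\lambda\}$, Lemma 2.2(d) and (1.5)(iii) give $q=0$ and $p=-w$ a.e. These two sets cover $\mathcal A\cap\{\bar\lambda>0\}$. On this set we therefore have $p=p_1\ge0$, $q\ge0$, $pq=0$ and $q-p=w$ a.e., which proves (a).

(b) This follows from (a) and Theorem 2.2.

(c) We first verify (2.4). For $v\in\mathcal H_+$ and $t>0$ the obstacle $\psi+tv$ is admissible. By Lemma 2.2(a), (b), its state $y_t$ satisfies
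$$0\le y_t-y\le tv,\qquad \omega|y_t-y|_V^2\le t(\bar\lambda,v).$$
The bound on $g'$ gives $g(y_t)-g(y)\le Ct|v|_{L^{s'}}$ for small $t$, and (2.4) follows from local optimality. The bound on $g'$ is not used again in this proof.

Take two solutions of (1.5), and let $h$ be the difference of their $p$-components. It is also the difference of their $q$-components. We claim that
$$h\in V_0. \tag{3.1}$$
By (a), $h=0$ a.e. on $\mathcal A\cap\{\bar\lambda>0\}$. It remains to show that $h=0$ on $\mathcal I=\{z>0\}$.

By Theorem 2.2 with $t=\max(2,s)$, we have $u\in H$ and $z\in C(\Omega)$, so $\mathcal I$ is open. From (1.5)(ii)–(iv) we obtain
$$uh=0\ \text{ a.e.},\qquad \sigma(v,h)=0\ \text{ for all }v\in X\text{ with }|v|\le kz\text{ for some }k. \tag{3.2}$$
In particular $A^*h=0$ in $\mathcal I$. Let $\mathcal O$ be a connected component of $\mathcal I$.

*Case 1: $u>0$ on a subset of $\mathcal O$ of positive measure.* Then $h$ vanishes on that subset, and $h=0$ in $\mathcal O$ by Lemma 2.3.

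*Case 2: $u=0$ a.e. in $\mathcal O$.* Put $z_{\mathcal O}=1_{\mathcal O}z$. For $\varepsilon>0$ the function $1_{\mathcal O}(z-\varepsilon)^+$ agrees near each point of $\Omega$ with either $(z-\varepsilon)^+$ or $0$. Letting $\varepsilon\to0$ shows that $z_{\mathcal O}\in X$, with gradient $1_{\mathcal O}\nabla z$. If $z_{\mathcal O}$ belonged to $V$, we would have
$$0<\sigma(z_{\mathcal O},z_{\mathcal O})=\sigma(z,z_{\mathcal O})=-(\bar\lambda,z_{\mathcal O})\le0.$$
Hence the trace of $z_{\mathcal O}$, and with it the trace of $z$, is positive on a subset of $\partial\Omega\cap\overline{\mathcal O}$ of positive surface measure.

By Theorem 2.3, some point of this subset has a connected open neighborhood $U$ with $\inf_{U\cap\Omega}z>0$. Since $\Omega$ is Lipschitz, we may take $U\cap\Omega$ connected, and then $U\cap\Omega\subset\mathcal O$. By (3.2), $\sigma(v,h)=0$ for all $v\in C_c^\infty(U)$. With the coefficients extended as before, the zero extension of $h\in V$ thus solves the equation of Lemma 2.3 in $U$. It vanishes on $U\setminus\Omega$, hence in $U$. A second application of Lemma 2.3 gives $h=0$ in $\mathcal O$. This proves (3.1).

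By (3.1), $p_3=p_1$ q.e. on $D$. Hence $(p_3,q_3,\mu_3)$ satisfies (1.5)–(1.7).

For uniqueness, take two solutions of (1.5) whose $\mu$-components vanish on $V_0$. Then (1.5)(ii) and (3.1) give $\sigma(h,h)=0$, so the two triples coincide. If $\bar\lambda>0$ a.e., then $V_0=\{0\}$ and this applies to all solutions of (1.5). $\square$

*Proof of Theorem 1.2.* (a) The estimates in this paragraph follow [IK]. Testing the adjoint equation with $p_c$ gives $|p_c|_V^2+(\kappa_cp_c,p_c)\le C$, and so $\mu_c$ is bounded in $V^*$. Put $\lambda_c=f-Ay_c$. The definitions and $z_c\ge0$ imply
$$0\le\kappa_c\le c,\qquad 0\le\lambda_c\le\frac{\kappa_c}c\Big(\bar\lambda+\frac1{2c}\Big),\qquad cz_c\le\bar\lambda+\frac1{2c}\ \text{ on }\{\kappa_c>0\}.$$
The Cauchy–Schwarz inequality therefore yields
$$(|\mu_c|,z_c)+(\lambda_c,|p_c|)\le Cc^{-1/2}. \tag{3.3}$$
Let $p_c\rightharpoonup p$ in $V$ along a subsequence. Since $\lambda_c\rightharpoonup\lambda$ in $H$, (3.3) gives $\lambda p=0$.

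Define $w_c$ by (1.8) at $(y_c,\psi_c)$, and put
$$q_c=p_c+w_c,\qquad \nu_c=\alpha(\psi_c,\cdot)_X-\mu_c-\sigma(\cdot,q_c)\in X^*.$$
Then $\nu_c$ vanishes on $V$, and the inequality in (1.10) reads
$$\langle\nu_c,\chi-\psi_c\rangle+\langle A\chi-A\psi_c,q_c\rangle\ge0\quad\text{for all }\chi\in U_{ad}.$$
The trace of $\chi$ and $A\chi$ can be prescribed independently. Hence $q_c\ge0$, $\langle A\psi_c-f+\bar\lambda,q_c\rangle=0$, and $\langle\nu_c,v\rangle=0$ whenever $0\le v\le z_c$.

We have $q_c\rightharpoonup q=p+w$ in $V$, and $\mu_c+\nu_c\rightharpoonup\mu=\alpha(\psi,\cdot)_X-\sigma(\cdot,q)$ in $X^*$. Thus (1.5)(i)–(iii) hold. If $v\in X$ and $0\le v\le z$, then $\min(v,z_c)\to v$ in $X$, and (3.3) gives
$$\langle\mu,v\rangle=\lim\,(\mu_c,\min(v,z_c))=0.$$
This is (1.5)(iv). The sign of $p$ follows from Theorem 1.1(a).

(b) Let $v\in\mathcal H_+$, and let $e_c\in V$ solve $Ae_c+\kappa_ce_c=\kappa_cv$. The maximum principle for $A+\kappa_c$ gives $0\le e_c\le v$. Taking $\chi=\psi_c+v$ in (1.10), we find
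$$\alpha(\psi_c,v)_X\ge(\kappa_cv,p_c)=\sigma(e_c,p_c)+(\kappa_ce_c,p_c)=-\langle g'(y_c),e_c\rangle\ge-C|v|_{L^{s'}}.$$
Hence (2.4) holds in the limit, and the proof of Theorem 1.1(c) applies. If $\bar\lambda>0$ a.e., then by (a) all weak cluster points coincide. $\square$

**Remark 3.1** (Relation to the system of [IK]). Put
$$\mathcal K=\{v\in V:\ v\ge0\text{ q.e. on }\mathcal A\cap D,\ \ \lambda v=0\}.$$
Let $\delta=\min(1,\operatorname{dist}(\cdot,\partial\Omega))$ and $e=\delta z+v_0\in V_+$. Then $\lambda e=0$ and $\{e=0\}=\mathcal A\cap D$. For $\xi\in V^*$ we have the implication
$$\xi\ge0\text{ on }\{v\in V_+:\lambda v=0\}\ \text{ and }\ \langle\xi,e\rangle=0\quad\Longrightarrow\quad\xi\ge0\text{ on }\mathcal K. \tag{3.4}$$
Indeed, by Mignot's description of the tangent cone ([M], [BS, Theorem 6.57]), every $v\in V$ with $v\ge0$ q.e. on $\{e=0\}$ is a limit in $V$ of functions $\phi_j\ge-k_je$. Since $0\le\phi_j^-\le k_je$, we get $\langle\xi,\phi_j^-\rangle=0$ and thus $\langle\xi,v^-\rangle=0$.

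Consequently (1.5)–(1.7) give the customary form of strong stationarity:
$$p\in\mathcal K,\qquad\langle\mu,v\rangle\ge0\quad\text{for all }v\in\mathcal K.$$
In particular $\langle\mu,p\phi\rangle\ge0$ whenever $\phi\ge0$ is continuous and $p\phi\in V$, and $\sigma(p,p)+\langle g'(y),p\rangle\le0$. Moreover, (1.5)(ii), (iii) give $\alpha(\psi,\chi-\psi)_X\ge\langle\mu,\chi-\psi\rangle$ for all $\chi\in U_{ad}$. Together with (1.5)(i), (iv), (v), these are the relations in [IK, (1.9)].

The regularity of the multipliers asserted in [IK] also holds under the assumptions of Theorem 1.1(c). For $v\in X_+$ we have $\pm\min(v,kp^\pm)\in\mathcal K$. Using these functions in (1.5)(i) and applying Lemma 2.1 gives
$$\sigma(v,p^\pm)\le(|g'(y)|,v)\quad\text{for all }v\in X_+.$$
Hence $p\in L^\infty(\Omega)$ by [GT, Theorem 8.15]. Nonnegative functionals on $X$ are bounded in the supremum norm, so $|\langle\mu,v\rangle|\le C|v|_{L^\infty}$ for $v\in V$. If $Av=0$ and $|v|\le1$, then $\langle\mu,v\rangle=\alpha(\psi,v)_X$. This is bounded by applying (2.4) to $\hat v\pm v$, where $\hat v\in\mathcal H_+$ has trace $1$. Thus $\mu\in C(\bar\Omega)^*$.

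**Remark 3.2** (Sufficiency to first order). Let (1.5)–(1.7) hold at a feasible pair $(y,\psi)$. Suppose that $(y_k,\psi_k)$ are feasible, $t_k\downarrow0$, and $(y_k-y,\psi_k-\psi)/t_k\to(\eta,v)$ in $V\times X$. We claim that
$$J'(y,\psi)(\eta,v)\ge0.$$
Let $\zeta_k=(z_k-z)/t_k\to\zeta$ in $X$ and $\xi_k=(\lambda_k-\lambda)/t_k\to\xi$ in $V^*$. By (1.5)(i)–(iii),
$$J'(y,\psi)(\eta,v)\ge\langle\mu,\zeta\rangle+\langle\xi,p\rangle.$$
The relations $\lambda_kz_k=\lambda z=0$ give
$$(\lambda,\delta\zeta_k)+\langle\xi_k,\delta z\rangle=-t_k\langle\xi_k,\delta\zeta_k\rangle\to0.$$
Both integrands on the left are nonnegative. Hence $\lambda\zeta=0$ and $\langle\xi,\delta z\rangle=0$. Since $\xi$ vanishes on $V_0$, (3.4) gives $\langle\xi,p\rangle\ge0$. Finally, $\langle\mu,\zeta^+\rangle\ge0$ by (1.6), and $\langle\mu,\zeta^-\rangle=0$ by (1.5)(iv), because $\zeta_k^-\le z/t_k$.

## 4 An example with a discontinuous coefficient

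We show that parts (b) and (c) of Theorem 1.1 fail for piecewise constant $a$. In particular, the almost everywhere sign condition in (a) cannot be strengthened to a quasi everywhere one.

**Theorem 4.1** *There is an instance of $(P)$ on a rectangle, with $a$ taking two values, $\vec b=0$, $d=0$, $f,\bar\lambda\in L^\infty(\Omega)$, $\bar\lambda>0$ and $g=\frac12|\cdot-y_d|_H^2$, whose unique global solution is not strongly stationary and satisfies $\Delta\psi\notin L^2(\Omega)$.*

*Proof. The data.* Let $\Omega=(-\pi,\pi)\times(-\frac\pi2,\frac\pi2)$, $\Omega_\pm=\Omega\cap\{\pm x_1>0\}$ and $\Gamma=\Omega\cap\{x_1=0\}$. Take $\alpha=1$, $a=1$ on $\Omega_-$ and $a=2$ on $\Omega_+$. For continuous, piecewise smooth $v$, the functional $Av$ is the sum of the function $-a\Delta v$ on $\Omega_\pm$ and a measure on $\Gamma$ with density
$$j(v)=\partial_1v(0-,x_2)-2\,\partial_1v(0+,x_2).$$
Put
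$$\ell=\sin x_1\cos x_2,\qquad Z=\cos x_2-\cos3x_2=4\cos x_2\sin^2x_2\ge0.$$

Fix a nonzero $\beta\in C_c^\infty(0,\pi)$ with $\beta\ge0$. For $k=1,3$ let $r_k$ solve $-r_k''+(k^2+1)r_k=\beta$ with $r_k(\pm\pi)=0$. On $[-\pi,0]$ this function is a positive multiple of $\sinh(\sqrt{k^2+1}\,(x_1+\pi))$, so $\gamma_k=r_k'(0)>0$. With $\varepsilon=3\gamma_3/\gamma_1$ define
$$Q=|\ell|+\beta(x_1)\Big(\frac{3+\varepsilon}{\gamma_1}\cos x_2-\frac\varepsilon{\gamma_3}\cos3x_2\Big).$$
The bracket is at least $3Z/\gamma_1$, so $Q\ge|\ell|$. Also $Q\in V$ and $Q=0$ on $\Gamma$. Let $R\in V$ solve $-\Delta R+R=Q$, and set
$$\psi=Q-R,\qquad z=\frac{\varepsilon\sinh(3\pi-3|x_1|)}{9\cosh3\pi}\,Z,\qquad y=\psi-z.$$
By separation of variables, $R\in C^2(\bar\Omega)$. Since $Q$ has a kink along $\Gamma$, we have $\Delta\psi\notin L^2(\Omega)$.

The part of $R$ generated by $|\ell|$ is even in $x_1$. Therefore
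$$j(\psi)=-3\cos x_2+\partial_1R(0,x_2)=\varepsilon Z=j(z).$$
It follows that $f:=Ay\in L^\infty(\Omega)$. On $\Omega_\pm$ put
$$\bar\lambda=a\Delta z=\frac{8\varepsilon a\sinh(3\pi-3|x_1|)}{9\cosh3\pi}\cos x_2>0.$$
Then $y=S(\psi)$ and $\lambda=0$, and $u$ is the measure on $\Gamma$ with density $\varepsilon Z$. Hence $\psi\in U_{ad}$. The contact set is the segment $\mathcal A=\Omega\cap\{x_2=0\}$, and $D=\Omega$.

*Optimality.* Let $(\tilde y,\tilde\psi)$ be feasible, with associated $\tilde\lambda$ and $\tilde u$. Green's formula gives
$$(\psi,v)_X=\sigma(v,Q/a)-\int_{\partial\Omega}v\,\partial_\nu R\quad\text{for all }v\in X.$$
Since $\psi\in V$, $\langle u,Q/a\rangle=0$ and $R\ge0$, this implies
$$(\psi,\tilde\psi-\psi)_X=\langle\tilde u,Q/a\rangle+\int_{\partial\Omega}|\partial_\nu R|\,\tilde\psi. \tag{4.1}$$
Both terms are nonnegative. We claim that there is $C_0>0$, independent of the feasible pair, such that
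$$-(\ell,\tilde y-y)\le C_0\,(\psi,\tilde\psi-\psi)_X. \tag{4.2}$$

Put $e=\tilde y-y$ and $\phi=\tilde\psi-y$. Then
$$Ae=-\tilde\lambda,\qquad e\le\phi,\qquad\tilde\lambda(\phi-e)=0,\qquad A\phi=\tilde u-\bar\lambda.$$
Let $V_\Gamma=\{v\in V:v=0\text{ on }\Gamma\}$, and let $W_0\in V_\Gamma$ solve $\sigma(W_0,v)=\langle\tilde u,v\rangle$ for all $v\in V_\Gamma$. Let $W_1\in\mathcal H_+$ have the trace of $\tilde\psi$. Then $W=W_0+W_1$ is nonnegative and superharmonic in each of $\Omega_\pm$. Moreover $\phi-W\in V$ and $\Delta(\phi-W)=\bar\lambda/a$ in $\Omega_\pm$. Since $\bar\lambda/a$ is even in $x_1$, uniqueness for the Dirichlet problem in $\Omega_+$ shows that $\phi-W$ is even. With $v^*(x_1,x_2)=v(-x_1,x_2)$, we conclude that
$$\phi^*-W^*=\phi-W\le\phi.$$

Consider $v=(e^*-e-W^*)^+\in H_0^1(\Omega_+)$. Where $v>0$ we have $e<\phi^*-W^*\le\phi$, and so $\tilde\lambda=0$. Since $e^*-W^*$ is subharmonic in $\Omega_+$, it follows that $\int_{\Omega_+}|\nabla v|^2\le0$. Thus $e^*-e\le W^*$ in $\Omega_+$, and
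$$-(\ell,e)=\int_{\Omega_+}\ell\,(e^*-e)\le(|\ell|,W_0)+(|\ell|,W_1). \tag{4.3}$$

Testing the equation for $W_0$ with $|\ell|/a\in V_\Gamma$ gives
$$2(|\ell|,W_0)=\langle\tilde u,|\ell|/a\rangle\le\langle\tilde u,Q/a\rangle.$$
To estimate the last term in (4.3), let $E=\cos(x_1/2)\cos x_2\in V$. Then $|\ell|\le2E$, $-\Delta E=\frac54E$ and $\partial_1E=0$ on $\Gamma$. From $\sigma(W_1,E)=0$ we obtain
$$(|\ell|,W_1)\le2(aE,W_1)=\frac85\int_{\partial\Omega}a\,|\partial_\nu E|\,\tilde\psi.$$
Since $Q\ge|\ell|$, we have $R\ge r_0(x_1)\cos x_2$, where $-r_0''+2r_0=|\sin x_1|$ and $r_0(\pm\pi)=0$. The function $r_0$ is positive in $(-\pi,\pi)$ and $r_0'(\pm\pi)\ne0$. Hence $E\le CR$ in $\Omega$, and $|\partial_\nu E|\le C|\partial_\nu R|$ on $\partial\Omega$. Combining these estimates with (4.1) and (4.3) proves (4.2).

Now choose $\tau=1/C_0$ and $y_d=y-\tau\ell$. By (4.2),
$$J(\tilde y,\tilde\psi)-J(y,\psi)\ge\frac12|\tilde y-y|_H^2+\frac12|\tilde\psi-\psi|_X^2.$$
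Thus $(y,\psi)$ is the unique global solution.

*Failure of strong stationarity.* Suppose that $p$ and $\mu$ satisfy (1.5)(i) and (1.6). Since $\lambda=0$, we have $\mu\ge0$ on $V_+$. As $A=A^*$,
$$Ap\le-g'(y)=-\tau\ell=-A\Big(\frac{\tau\ell}{2a}\Big).$$
The maximum principle gives $p\le-\tau\ell/(2a)$ a.e., and hence q.e. Thus $p<0$ q.e. on the segment $(0,\pi)\times\{0\}\subset\mathcal A$. This segment has positive capacity, so (1.7) fails. $\square$
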